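# Learning Against the Clock: Tight Bounds for Online Procurement with Unknown I.I.D. Costs

Claude

*Autonomous unpublished manuscript*

Badanidiyuru, Kleinberg and Singer proved that posted prices are constant-competitive for a budgeted buyer whose utility is symmetric submodular and whose sellers have i.i.d. costs from an unknown distribution. We determine what becomes of this theorem without symmetry. Throughout, the $n$ agents arrive in a fixed order, their costs are i.i.d. and at most the budget, and the utility function is known in advance.

For nondecreasing submodular utilities the optimal competitive ratio is $\Theta(\sqrt{\log n})$. A posted price mechanism attains it. The lower bound holds even for algorithms that see every cost on arrival, and even for an additive utility that discounts identical services over time. For such discounted utilities we determine the optimal ratio of *every* nonincreasing discount sequence up to absolute constants, and show that posted prices attain it. The ratio is $\Theta(1)$ for exponential and hyperbolic discounts, and $\Theta((\log\log n)^{1-\kappa})$ for the discount $i^{-\kappa}$ with fixed $0<\kappa<1$.

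## 1. INTRODUCTION

A buyer who does not know the going rate for a service can learn it by watching the market before she spends. When all sellers are interchangeable this is cheap, since the second half of the market is as good as the first. It is less clear what she should do when sellers differ in value, for instance because early work is worth more than late work. By the time she knows the right price, the sellers she wanted may have left.

Badanidiyuru et al. [2012] studied such learning problems within the budget feasibility framework of Singer [2010], asking whether take-it-or-leave-it offers can do as well as soliciting bids. Their main theorem gives a constant-competitive posted price mechanism for i.i.d. costs from an unknown distribution. It requires a *symmetric* utility, and they use the i.i.d. model only in that case. For other submodular utilities they assume a uniformly random arrival order.

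Later work has concentrated on random order. There Charalampopoulos et al. [2025] obtained a constant ratio with posted prices for nondecreasing submodular utilities. Charalampopoulos et al. [2026] improved the constant and proved a superconstant lower bound for the larger class of XOS utilities. Posted prices for *known* cost distributions were studied by Balkanski and Hartline [2016].

Random order restores the interchangeability of early and late agents. These results therefore do not say whether i.i.d. costs alone make a market learnable. For a fixed order, a random threshold as in [Badanidiyuru et al. 2012, Section 4] gives a ratio of $O(\log n)$. We know of no earlier improvement on this bound, and of no superconstant lower bound for submodular utilities. This leads to our question:

*How much of the i.i.d. theorem survives when the utility is not symmetric?*

### 1.1. The Cost of Learning Without Symmetry

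In all our results the order is fixed, the utility is public, and the costs are i.i.d. from an unknown distribution on $[0,B]$, where $B$ is the budget. Our first result is that symmetry cannot be dropped, although the logarithmic bound can be improved.

**THEOREM. [INFORMAL:]** *The optimal competitive ratio for nondecreasing submodular utilities is $\Theta(\sqrt{\log n})$, both for posted prices and for bidding.*

The hard market is very close to the symmetric market $f(S)=|S|$. Its utility is additive, and the $i$th agent is worth $2^{-\sqrt{\log i}}$, which decays more slowly than any power of $i$. The bound has nothing to do with incentives, and it disappears if the distribution is known.

Our second result treats each discount sequence $v=(v_1\ge\dots\ge v_n)$ separately. We define an explicit index $\rho(v)$, which depends only on the partial sums of $v$.

**THEOREM. [INFORMAL:]** *For every nonincreasing positive sequence $v$ and the utility $f(S)=\sum_{i\in S}v_i$, every online algorithm has ratio $\Omega(\rho(v))$, and a posted price mechanism has ratio $O(\rho(v))$. The constants are absolute.*

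Thus posted prices match bidding up to a constant for every discount sequence, including those for which neither is constant-competitive. Evaluating the index gives the following ratios.

| Discount $v_i$ | Optimal ratio |
|---|---|
| $\delta^{i-1}$, $0<\delta\le1$ | $\Theta(1)$ |
| $1/(1+k(i-1))$, $0<k\le1$ | $\Theta(1)$ |
| $i^{-\kappa}$, fixed $0<\kappa<1$ | $\Theta((\log\log n)^{1-\kappa})$ |
| $2^{-\sqrt{\log i}}$ | $\Theta(\sqrt{\log n})$ |

The closest precedent is the discounted secretary problem of Babaioff et al. [2009]. There a single item is chosen, and the worst-case ratio over discount functions was shown to lie between $\Omega(\log n/\log\log n)$ and $O(\log n)$. We borrow their idea of nested instances, each adding a better opportunity that is too rare to notice early. In our setting that idea alone loses an unbounded factor, because an algorithm can wait until the sequence of opportunities has visibly ended. We therefore include each opportunity independently at random, so that a gap says little about the future. Romano et al. [2021] also study posted prices under discounting, for the sale of a single item.

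### 1.2. Organization of the Paper

Section 2 defines the model and the index. Section 3 proves the lower bounds. Section 4 gives the matching mechanism for discounted markets and completes the table. Section 5 treats submodular utilities, and Section 6 lists open questions. We make no attempt to optimize constants.

## 2. DEFINITIONS

### 2.1. Model

Agents $1,\dots,n$ arrive in this order. We scale the budget to $B=1$. The costs $c_1,\dots,c_n$ are independent draws from an unknown distribution on $[0,1]$ with distribution function $F$.

The utility $f$ is nondecreasing and submodular, with $f(\emptyset)=0$, and is scaled so that $\max_i f(\{i\})=1$. It is public, so it may be queried on agents who have not yet arrived. We write

$$OPT=\max\Big\{f(S):\sum_{i\in S}c_i\le1\Big\},\qquad \mu=\mathbb E[OPT].$$

Logarithms are to base 2.

### 2.2. Mechanisms

A *posted price mechanism* may offer the arriving agent a price $p$. The agent accepts, and is paid $p$, exactly when her cost is at most $p$. Only this response is observed. Total payments must never exceed 1. Such mechanisms are universally truthful and individually rational.

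An *online algorithm* sees each cost on arrival and decides irrevocably whether to buy at that cost, spending at most 1 in total. It can simulate any posted price mechanism, and any truthful, individually rational, budget feasible online bidding mechanism. We prove lower bounds for randomized online algorithms and upper bounds with posted prices.

An algorithm that buys the set $S$ is *$\alpha$-competitive* for $f$ if $\mu\le\alpha\,\mathbb E[f(S)]$ for every distribution on $[0,1]$.

### 2.3. Discounted Markets

A *discounted market* has $f(S)=\sum_{i\in S}v_i$ with $1=v_1\ge\dots\ge v_n>0$. For real $y\in(0,n]$ let

$$v(y)=v_{\lceil y\rceil},\qquad V(y)=\int_0^y v(u)\,du,\qquad g(y)=\frac{y}{V(y)}.$$

The function $g$ is the reciprocal of the average value up to time $y$. It is continuous, nondecreasing, and equal to 1 on $(0,1]$. Moreover

$$v(y')\le 1/g(y)\quad\text{whenever } y'\ge y. \tag{1}$$

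For $R\ge1$ let $a=V^{-1}(V(x)/R)$, and define

$$\beta_R(x)=\frac ax=\frac{g(a)}{R\,g(x)}\le\frac1R. \tag{2}$$

To interpret this, suppose that buying all cheap agents up to time $x$ exhausts the budget. Then $\beta_R(x)$ is the share of the budget needed to collect a $1/R$ fraction of their value. It is nonincreasing in $R$.

A *chain* is a sequence of reals $1=x_0<x_1<\dots<x_L\le n$ such that, for $1\le\ell\le L$,

$$g(x_\ell)\ge4g(x_{\ell-1}),\qquad V(x_\ell)\ge8x_{\ell-1}g(x_{\ell-1}). \tag{3}$$

The *index* of the market is

$$\rho(v)=\sup\Big(\{1\}\cup\Big\{R\ge1:\ \sum_{\ell=1}^L\beta_R(x_\ell)\ge1\text{ for some chain}\Big\}\Big).$$

Along a chain, $g(x_\ell)\ge4^\ell$, $x_\ell\ge8x_{\ell-1}$, and $V(x_\ell)\ge8\cdot16^{\ell-1}V(x_{\ell-1})$. Hence $n\ge2^{2L^2}$. By (2), $\rho(v)$ is at most the larger of 1 and the greatest length $L$ of a chain, so $\rho(v)=O(\sqrt{\log n})$.

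## 3. LOWER BOUNDS FOR UNKNOWN DISTRIBUTIONS

We first prove a lower bound for every discounted market, and then exhibit a market for which it has order $\sqrt{\log n}$.

### 3.1. A Bound for Every Discount Sequence

**THEOREM 3.1.** *In a discounted market, every $\alpha$-competitive online algorithm has $\alpha\ge\rho(v)/304$.*

Fix an algorithm, a number $R\ge1$, and a chain with $\sum_\ell\beta_\ell\ge1$, where $\beta_\ell=\beta_R(x_\ell)$. Since $\alpha\ge1$, it suffices to show that $\alpha\ge R/304$.

Put $g_\ell=g(x_\ell)$. For $1\le\ell\le L$ define a target value, a probability and a cost:

$$T_\ell=g_{\ell-1},\qquad q_\ell=\frac{T_\ell}{V(x_\ell)},\qquad \gamma_\ell=\frac1{q_\ell x_\ell}=\frac1{g_{\ell-1}g_\ell}.$$

Then $1>\gamma_1>\dots>\gamma_L$, and (3) gives

$$q_\ell\le\frac1{8x_{\ell-1}},\qquad \sum_{\ell>j}q_\ell\le\frac1{4x_j}\quad(0\le j\le L). \tag{4}$$

For $A\subseteq\{1,\dots,L\}$, let $D_A$ give cost $\gamma_\ell$ with probability $q_\ell$ for each $\ell\in A$, and cost 1 otherwise. By (4), cost 1 has probability at least $3/4$. Write $A_\ell=A\cap\{1,\dots,\ell\}$.

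Divide the agents into windows

$$I_1=\{i\le x_1\},\qquad I_j=\{x_{j-1}<i\le x_j\}\ \ (2\le j\le L),\qquad I_{L+1}=\{i>x_L\}.$$

By (1), each agent in $I_j$ is worth at most $1/g_{j-1}$. Let $m_j(A)$ be the expected amount the algorithm spends in $I_j$ under $D_A$. Then $\sum_jm_j(A)\le1$.

**LEMMA 3.2.** *If $j\le\ell\le L$, then $m_j(A_\ell)\le2m_j(A)$.*

PROOF. Passing from $D_A$ to $D_{A_\ell}$ moves mass at most $1/(4x_\ell)$ to cost 1. So no cost becomes more likely by a factor above $1+1/(3x_\ell)$. Spending in $I_j$ is a nonnegative function of the algorithm's coins and the first $\lfloor x_\ell\rfloor$ costs. Its expectation therefore grows by a factor of at most $e^{1/3}<2$. □

**LEMMA 3.3.** *If $\ell\in A$, then $\mu\ge T_\ell/8$ under $D_A$.*

PROOF. Among the first $\lceil x_\ell\rceil$ agents, mark each agent of cost $\gamma_\ell$ independently with probability $1/4$. Buy marked agents until $k=\lfloor1/\gamma_\ell\rfloor\ge1/(2\gamma_\ell)$ have been bought.

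The expected number of marked predecessors of any of these agents is at most $q_\ell x_\ell/4\le k/2$. By independence and Markov's inequality, a marked agent is bought with probability at least $1/2$. The expected value is thus at least $q_\ell V(x_\ell)/8$. □

The next lemma says that the algorithm must pay for its value, and that money spent far from the right window achieves little.

**LEMMA 3.4.** *If $\max A=\ell$, then under $D_A$,*

$$\frac{\mathbb E[f(S)]}{T_\ell}\le\frac1R+\frac{4^{1-\ell}}6+\frac{m_\ell(A)}{R\beta_\ell}+\sum_{j\ne\ell}4^{1-|j-\ell|}\,m_j(A).$$

PROOF. We credit the algorithm with two kinds of agents for free.

The first kind has cost $\gamma_k$ and lies in a window $I_j$ with $j<k$. Their expected total value is at most

$$\sum_kq_kV(x_{k-1})\le\sum_k\frac1{8g_{k-1}}\le\frac16\le\frac{4^{1-\ell}}6\,T_\ell.$$

The second kind has cost $\gamma_\ell$ and index at most $a=\beta_\ell x_\ell$. Their expected total value is at most $q_\ell V(a)=T_\ell/R$.

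For every other agent $i\in I_j$ we bound the ratio $v_i/c_i$.

- If $j<\ell$, then $c_i\ge\gamma_j$. The ratio is at most $g_j\le4^{1-(\ell-j)}T_\ell$.
- If $j>\ell$, then $c_i\ge\gamma_\ell$. The ratio is at most $T_\ell g_\ell/g_{j-1}\le4^{1-(j-\ell)}T_\ell$.
- If $j=\ell$ and $c_i=\gamma_\ell$, then $i>a$. By (1) and (2), the ratio is at most $T_\ell g_\ell/g(a)=T_\ell/(R\beta_\ell)$.
- If $j=\ell$ and $c_i>\gamma_\ell$, the ratio is at most $g_{\ell-2}$ when $\ell\ge2$, and at most 1 when $\ell=1$. Both are at most $T_\ell\le T_\ell/(R\beta_\ell)$.

Multiplying each bound by the spending in its window proves the lemma. □

PROOF OF THEOREM 3.1. Let $A$ be a uniformly random subset of $\{1,\dots,L\}$, and let $\bar m_j=\mathbb E[m_j(A)]$. Then $\sum_j\bar m_j\le1$. We claim that

$$\mathbb E[m_j(A_\ell)\mid\ell\in A]\le4\cdot2^{|j-\ell|}\,\bar m_j. \tag{5}$$

For $j\le\ell$, this follows from Lemma 3.2, since we condition on an event of probability $1/2$.

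For $\ell<j\le L$, the left side is unchanged if we also condition on $A\cap\{\ell+1,\dots,j\}=\emptyset$. The combined event has probability $2^{-(j-\ell+1)}$. On it, $m_j(A_\ell)=m_j(A_j)\le2m_j(A)$, which gives (5).

For $j=L+1$, condition in the same way on $\max A=\ell$. This event has probability $2^{-(j-\ell)}$, and on it $A_\ell=A$. This proves the claim.

Now apply Lemmas 3.3 and 3.4 to $A_\ell$, and average conditionally on $\ell\in A$. For every $\ell$ we obtain

$$\frac1{8\alpha}\le\frac1R+\frac{4^{1-\ell}}6+\frac{4\bar m_\ell}{R\beta_\ell}+16\sum_{j\ne\ell}2^{-|j-\ell|}\bar m_j.$$

Multiply by $\beta_\ell$ and sum over $\ell$. With $\Lambda=\sum_\ell\beta_\ell\ge1$ and $\beta_\ell\le1/R$, this gives

$$\frac{\Lambda}{8\alpha}\le\frac{\Lambda+2/9+4+32}{R}\le\frac{38\Lambda}R.$$

Hence $\alpha\ge R/304$. □

### 3.2. A Market with the Largest Possible Ratio

**THEOREM 3.5.** *For $v_i=2^{-\sqrt{\log i}}$ we have $\rho(v)=\Omega(\sqrt{\log n})$. Consequently every online algorithm for this market has ratio $\Omega(\sqrt{\log n})$.*

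PROOF. Let $d(x)=2^{-\sqrt{\log x}}$ for $x\ge1$. For $1\le y\le x$,

$$\sqrt{\log x}-\sqrt{\log y}\le\sqrt{\log(x/y)}\le\tfrac12\big(1+\log(x/y)\big).$$

Hence $v(y)\le d(x)\sqrt{2x/y}$ for all $0<y\le x$. Integrating gives $V(a)\le3d(x)\sqrt{ax}$ for $a\le x$. Also $V(x)\ge x\,d(2x)\ge x\,d(x)/2$. Therefore

$$\frac1{3d(x)}\le g(x)\le\frac2{d(x)}. \tag{6}$$

Let $L=\lfloor\sqrt{\log n}/5\rfloor$ and $x_\ell=2^{25\ell^2}$. By (6),

$$g(x_\ell)\ge 2^{5\ell}/3,\qquad g(x_{\ell-1})\le2^{5\ell-4},\qquad V(x_\ell)\ge2^{45\ell-26}x_{\ell-1}.$$

So $x_0,\dots,x_L$ is a chain.

Take $n$ large and $R=L/24$. Let $x=x_\ell$ with $\ell\ge L/2$, and let $a=V^{-1}(V(x)/R)$. The bounds on $V$ give $a\ge x/(36R^2)$. For large $n$ we have $\log(36R^2)\le5L/2\le\sqrt{\log x}$. Thus $a\ge1$ and

$$\sqrt{\log x}-\sqrt{\log a}\le\frac{\log(x/a)}{\sqrt{\log x}}\le1.$$

By (6), $g(a)\ge g(x)/12$, so $\beta_R(x)\ge1/(12R)=2/L$. There are at least $L/2$ such points, and hence $\rho(v)\ge L/24$. □

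## 4. AN $O(\rho)$ POSTED PRICE MECHANISM FOR DISCOUNTED MARKETS

In this section we show that Theorem 3.1 is tight for every discount sequence.

**THEOREM 4.1.** *Every discounted market has a budget feasible posted price mechanism that is $2^{25}\rho(v)$-competitive.*

The mechanism cuts time into eras and divides the budget among them in advance. It then learns a separate price scale for each era. We begin with the learning step.

### 4.1. Learning Prices for One Block

For $q\in(0,1]$ and an integer $k\ge1$, the procedure TEST$(q,k)$ reserves $\lceil24k/q\rceil\le25k/q$ agents and makes them offers at i.i.d. prices. It stops and *passes* as soon as $12k$ offers have been accepted. If this never happens it *fails*.

Let $\pi$ be the probability that a single offer is accepted. The test *errs* if it fails when $\pi\ge q$, or passes when $\pi<q/8$.

**LEMMA 4.2.** *TEST$(q,k)$ errs with probability at most $e^{-2k}$.*

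PROOF. Count acceptances as if the test never stopped early. If $\pi\ge q$, the mean is at least $24k$, and the Chernoff bound gives probability at most $e^{-24k/8}$ of seeing fewer than $12k$. If $\pi<q/8$, the mean is at most $6k$, and the probability of reaching $12k$ is at most $e^{-6k/3}$. □

The next procedure buys from a set $J$ of consecutive agents. Its tests use disjoint groups of agents immediately preceding $J$.

> **BLOCK$(J,b,\sigma)$**
>
> Let $U=\sum_{i\in J}v_i$ and $t_k=2^{k-1}\sigma$.
>
> 1. For every $k\ge1$ with $t_k\le U$, run TEST$(t_k/U,k)$. For each offer, draw $i\in J$ with probability $v_i/U$ and use the price $bv_i/t_k$.
> 2. If no test passed, stop. Otherwise let $t$ be the largest $t_k$ that passed.
> 3. Offer $bv_i/t$ to each $i\in J$ in turn, until the value bought from $J$ reaches $t/16$.

Define the nonincreasing function $\Psi(t)=\sum_{i\in J}v_iF(bv_i/t)$. An offer in the $k$th test is accepted with probability $\Psi(t_k)/U$. The test therefore checks whether $J$ can supply value $t_k$ at the corresponding prices.

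**LEMMA 4.3.** *Suppose $v_i\le\sigma/4096$ for all $i\in J$. Then BLOCK needs at most $100U/\sigma$ test agents and always spends at most $b/13$. If $\theta>0$ satisfies $\Psi(\theta)\ge\theta$, its expected value is at least $(\theta-\sigma)/48$.*

PROOF. Since $\sum_{k\ge1}k2^{1-k}=4$, the tests use at most $100U/\sigma$ agents and spend at most $48b/4096$. Step 3 spends at most $b/16+b/4096$. The total is at most $b/13$.

For the value bound we may assume $\theta\ge\sigma$. As $\theta\le\Psi(\theta)\le U$, some tested $t_k$ lies in $(\theta/2,\theta]$, and it satisfies $\Psi(t_k)\ge t_k$. With probability at least $1-\sum_{k\ge1}e^{-2k}\ge5/6$, no test errs. In that case $t>\theta/2$ and $\Psi(t)\ge t/8$.

Condition on such an outcome of the tests. The total value of the agents in $J$ who would accept their offers has mean $\Psi(t)$ and variance at most $t\Psi(t)/4096$. By Chebyshev's inequality it is below $t/16$ with probability at most $1/128$. So with probability at least $3/4$ overall, BLOCK buys value at least $\theta/32$. □

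### 4.2. Dividing the Budget

Let $y_0=1$. While $y_r<n$, let $y_{r+1}$ be the least $y\in(y_r,n]$ such that

$$g(y)\ge4g(y_r)\quad\text{and}\quad V(y)\ge\sqrt{g(y_r)}\;V(y_r), \tag{7}$$

or $n$ if there is none. This defines *eras* $(y_r,y_{r+1}]$ for $0\le r<M$, where $y_M=n$. For $1\le r<M$ we have $g(y_r)\ge4^r$ and $y_r\ge4y_{r-1}$.

Call era $r$ *short* if $V(y_{r+1})\le\sqrt{g(y_r)}\,V(y_r)$, and *flat* otherwise. By continuity and minimality, a flat era has $g(y_{r+1})\le4g(y_r)$. Set

$$s_r=\begin{cases}y_r&\text{if era $r$ is short,}\\ \max\{y_r,\ y_{r+1}/16\}&\text{if it is flat,}\end{cases}\qquad J_r=\{i:s_r<i\le y_{r+1}\}.$$

A short era is learned before it begins, whereas a flat era may sacrifice an initial segment. In the first case $V(y_{r+1})\le y_r/\sqrt{g(y_r)}$, and in the second $V(y_{r+1})\le4^{-r}y_{r+1}$. In both,

$$V(y_{r+1})\le16\cdot2^{-r}s_r. \tag{8}$$

Let $R=16\rho(v)$. Put $\omega(z)=v(V^{-1}(z))$ for $0<z\le V(n)$, and $\omega(z)=0$ for larger $z$. This function is nonincreasing and takes finitely many values. Define

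$$b_r=\frac1{2R}\max\Big\{\frac{\omega(2Rz)}{\omega(z)}:\ V(y_r)<z\le V(y_{r+1})\Big\},\qquad \sigma_r=2^{12-r}.$$

> **A Posted Price Mechanism for Discounted Markets**
>
> With probability $1/2$ do ALG1: choose a parity uniformly at random, and run BLOCK$(J_r,b_r,\sigma_r)$ for every era $r$ of that parity.
>
> Otherwise do ALG2: offer the whole budget to the first agent.

Agents in $J_r$ are worth at most $4^{-r}\le\sigma_r/4096$, so Lemma 4.3 applies. By (8), the tests for $J_r$ need at most $1600s_r/4096<s_r/2$ agents. These agents exist, and their indices exceed $s_r/2$, which exceeds $y_{r-1}$ when $r\ge1$. Calls of the same parity therefore use disjoint agents.

Budget feasibility follows from Lemma 4.3 and the next lemma.

**LEMMA 4.4.** $\sum_rb_r\le7$.

PROOF. Each $b_r$ is at most $1/(2R)$, so the eras with $r<\log R$ contribute at most 1.

Consider an era with $r\ge\log R\ge4$ and $b_r>0$. Let $z$ attain the maximum defining $b_r$, and put $\xi_r=V^{-1}(2Rz)\in[y_r,n]$. Since $V^{-1}(u)=\int_0^u dw/\omega(w)$, we have

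$$V^{-1}(2z)\ge\frac z{\omega(z)},\qquad \xi_r\le\frac{2Rz}{\omega(2Rz)}.$$

Hence $\beta_R(\xi_r)=V^{-1}(2z)/\xi_r\ge b_r$. Furthermore, if $r+2<M$, then $V(y_{r+2})\ge2^{r+1}V(y_{r+1})\ge2Rz$, so $\xi_r\le y_{r+2}$.

Now suppose that $p+4<M$, $x\le y_p$ and $x'\ge y_{p+4}$. Four applications of (7) give $g(x')\ge4g(x)$ and

$$V(x')\ge64\,g(y_p)^2\,V(y_p)=64\,y_p\,g(y_p)\ge8x\,g(x).$$

Thus $x'$ may follow $x$ in a chain. Taking $p=0$ and $p=r+2$ shows that the points $\xi_r$ in any one residue class of $r$ modulo 6, preceded by $x_0=1$, form a chain. Since $R>\rho(v)$, each class contributes less than 1. □

Let $\Psi_r(t)=\sum_{i\in J_r}v_iF(b_rv_i/t)$. We next show that the blocks together can supply enough value.

**LEMMA 4.5.** *For $\theta=\mu/(32R)$ we have $\sum_r\Psi_r(\theta)\ge\theta-2$.*

PROOF. Let $t=\mu/2=16R\theta$. In any feasible set, the agents with $c_i>v_i/t$ have total value at most $t$. Hence $\mu\le t+\sum_iv_iF(v_i/t)$, and so

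$$t\le\sum_iv_iF(v_i/t)=\int_0^{V(n)}F\Big(\frac{\omega(z)}t\Big)dz=2R\int_0^{V(n)/(2R)}F\Big(\frac{\omega(2Rz)}t\Big)dz.$$

The range $z\le1$ contributes at most 1 to the last integral. On the rest, use the definition of $b_r$ and substitute $z=V(y)$. This gives

$$8\theta\le1+\sum_r\int_{y_r}^{y_{r+1}}v(y)\,F\Big(\frac{b_rv(y)}{8\theta}\Big)dy. \tag{9}$$

Let $H_r(y)=v(y)F(b_rv(y)/\theta)$, which is an upper bound on the $r$th integrand.

Suppose that $s=s_r>y_r$. Then the era is flat and $y_{r+1}=16s$. Writing $G=g(y_r)$,

$$14s\cdot v(2s)\ge V(16s)-V(2s)\ge\frac{16s}{4G}-\frac{2s}G=\frac{2s}G.$$

For $y\in(y_r,s]$ it follows that $v(y)\le1/G\le7v(y+s)$. The integrand at such a point is thus at most $7H_r(y+s)$.

Whether or not $s_r>y_r$, the $r$th integral in (9) is therefore at most

$$8\int_{s_r}^{y_{r+1}}H_r(y)\,dy\le8\big(\Psi_r(\theta)+4^{-r}\big).$$

The term $4^{-r}$ accounts for the fractional agent at the right endpoint. Now (9) yields $\theta\le1/8+4/3+\sum_r\Psi_r(\theta)$. □

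PROOF OF THEOREM 4.1. Let $\theta_r=\min\{\theta,\Psi_r(\theta)\}$. By Lemma 4.5, $\sum_r\theta_r\ge\theta-2$. Whenever $\theta_r>0$ we have $\Psi_r(\theta_r)\ge\Psi_r(\theta)\ge\theta_r$.

ALG1 uses each era with probability $1/2$, and $\sum_r\sigma_r\le2^{13}$. By Lemma 4.3, its expected value is at least

$$\frac{\theta-2-2^{13}}{96}.$$

If $\theta\ge2^{15}$, this is at least $\theta/192$. Otherwise ALG2 obtains value $1>\theta/2^{15}$. In both cases the mechanism's expected value is at least $\theta/2^{16}=\mu/(2^{25}\rho(v))$. □

The mechanism does not need the exact index. Any $R\ge1$ with $\sum_rb_r\le7$ gives ratio $2^{21}R$, and a suitable $R=O(\rho(v))$ can be found by doubling.

### 4.3. Standard Discount Sequences

Theorems 3.1 and 4.1 reduce the remaining rows of the table to calculations.

**COROLLARY 4.6.** *For online algorithms and for posted price mechanisms, the optimal ratio is:*

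1. *$\Theta(1)$ for $v_i=\delta^{i-1}$, uniformly in $0<\delta\le1$;*
2. *$\Theta(1)$ for $v_i=1/(1+k(i-1))$, uniformly in $0<k\le1$;*
3. *$\Theta((\log\log n)^{1-\kappa})$ for $v_i=i^{-\kappa}$, for each fixed $0<\kappa<1$.*

PROOF. *Part 1.* If $\delta=1$, then $g\equiv1$ and no chain has a point $x_1$. Otherwise $g(x_1)\ge4$ forces $\delta^{\lceil x_1\rceil-1}\le1/4$. Then $V(x_1)\ge\frac{3}{4(1-\delta)}\ge\frac34V(n)$, which leaves no room for $x_2$. So $\rho(v)=1$.

*Part 2.* We have $1/v_{i+1}=(1+kv_i)/v_i$, and $u/2\le\ln(1+u)\le u$ on $[0,1]$. Therefore

$$\tfrac12k\big(V(y)-1\big)\le\ln\big(1/v(y)\big)\le kV(y).$$

Let $z=V(x)$, $a=V^{-1}(z/8)$ and $x'=V^{-1}(z/2)$. Then $g(a)\le1/v(a)\le e^{kz/8}$. Since $x-x'\ge z/(2v(x'))$, we also have $g(x)\ge1/(2v(x'))\ge e^{kz/4}/4$.

By (2), $\beta_8(x)\le1/(4\sqrt{g(x)})$. This sums to at most $1/4$ along any chain, so $\rho(v)\le8$.

*Part 3.* Constants here may depend on $\kappa$. For $x\ge1$ we have $x^{1-\kappa}/2\le V(x)\le x^{1-\kappa}/(1-\kappa)$.

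Every chain satisfies $x_\ell\ge8^\ell$ and $x_\ell\ge8(1-\kappa)x_{\ell-1}^{1+\kappa}$, so its length is $O(\log\log n)$. Conversely, for a large enough constant $C$, the recurrence $x_\ell=Cx_{\ell-1}^{(1+\kappa)/(1-\kappa)}$ defines a chain of length $\Omega(\log\log n)$.

If $V(x)\ge R$, the bounds on $V$ give $\beta_R(x)=\Theta(R^{-1/(1-\kappa)})$. Among $x_1,\dots,x_L$, at most $\log R$ points have $V(x)<R$. At those points $\beta_R(x)=1/(Rg(x))$, so together they contribute at most $1/3$. It follows that $\rho(v)^{1/(1-\kappa)}=\Theta(\log\log n)$. □

## 5. AN $O(\sqrt{\log n})$ POSTED PRICE MECHANISM FOR SUBMODULAR MARKETS

We now show that no nondecreasing submodular market is asymptotically harder than the market of Theorem 3.5.

**THEOREM 5.1.** *For public nondecreasing submodular utilities and unknown i.i.d. costs in $[0,1]$, there is a budget feasible posted price mechanism that is $O(\sqrt{\log n})$-competitive for every fixed arrival order. It runs in polynomial time with value queries and need not know the order in advance.*

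For a set of agents $N$ and a cost vector $c$, let $OPT_b(N,c)$ be the best value of a subset of $N$ with total cost at most $b$. Infinite costs are allowed here. We use the result of Sviridenko [2004] that this optimum can be approximated within a factor $1-1/e$ in polynomial time.

We also use the pricing rule of [Badanidiyuru et al. 2012]. The procedure LINEAR$(t,b)$ starts from $S=\emptyset$. It offers agent $i$ the price $(f(S\cup\{i\})-f(S))/t$, provided that acceptance would keep its own payments at most $b$. If she accepts, she is added to $S$.

Let $h=\max\{20,\lceil\sqrt{\log n}\rceil\}$ and $K=2^h$. Then $n\le K^h$ and $50h^3\le K$. Let $P=\{2^{-j}:h\le j\le h^2\}$.

> **A Posted Price Mechanism for Submodular Markets**
>
> Run one of the following, each with probability $1/3$.
>
> **ALG1**
> 1. Choose $r$ uniformly from $\{1,\dots,h-1\}$ and let $m=K^r$. Stop if $m\ge n$.
> 2. Let $Q=\{1,\frac12,\frac14,\dots,K/m\}$. Using the first $m$ agents, run TEST$(q,h)$ at the fixed price $p$ for every $(p,q)\in P\times Q$.
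> 3. Let $\hat F(x)$ be the largest $q/8$ over passed pairs $(p,q)$ with $p\le x$, or 0 if there is none. Place the remaining probability at $\infty$.
> 4. Let $N$ be the set of agents after the first $m$. Draw simulated costs $\hat c$ i.i.d. from $\hat F$, and compute $Y$ with $\frac12OPT_3(N,\hat c)\le Y\le OPT_3(N,\hat c)$.
> 5. If $Y>0$, run LINEAR$(Y/12,1/2)$ on $N$.
>
> **ALG2** Choose $j$ uniformly from $\{0,\dots,3h\}$ and run LINEAR$(2^j,1)$ on all agents.
>
> **ALG3** Offer the whole budget to an agent with $f(\{i\})=1$.

The idea is that $m$ observations predict the next $Km$ agents up to an additive error of order $K^2$. If the optimum is much larger than this error, it suffices to guess one of $h$ stopping times. Otherwise it suffices to guess one of $O(h)$ thresholds.

Both $P$ and $Q$ have at most $h^2$ elements. The tests use at most $h^2\cdot25h\cdot2m/K\le m$ agents and spend at most $h^2\cdot12h\cdot2/K\le1/2$. The mechanism is therefore well defined and budget feasible.

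The next two lemmas are standard, and we include their short proofs. The first is the threshold argument of [Badanidiyuru et al. 2012, Lemma 4.4]. The second is the variance bound for self-bounding functions [Boucheron et al. 2013].

**LEMMA 5.2.** *Run on $N$, LINEAR$(t,b)$ obtains $f(S)\ge\min\{bt-1,\ OPT_{b'}(N,c)-b't\}$ for every $b'>0$.*

PROOF. At all times its payments total $f(S)/t$. If an offer is ever withheld, then $f(S)+1>bt$. Otherwise every $i\in N\setminus S$ rejected an offer, so by submodularity her marginal value to the final set is at most $tc_i$. Any $O\subseteq N$ of cost at most $b'$ then satisfies $f(O)\le f(S)+b't$. □

**LEMMA 5.3.** *For independent costs, $Z=OPT_b(N,c)$ satisfies $\mathrm{Var}(Z)\le\mathbb E Z$. In particular, if $\mathbb EZ>0$, then $\Pr[\,|Z-\mathbb EZ|>\mathbb EZ/2\,]\le4/\mathbb EZ$.*

PROOF. Let $O$ be optimal and let $Z_i=OPT_b(N\setminus\{i\},c)$, which does not depend on $c_i$. Then $0\le Z-Z_i\le f(O)-f(O\setminus\{i\})\le1$. By submodularity these differences sum to at most $Z$. The Efron–Stein inequality gives $\mathrm{Var}(Z)\le\sum_i\mathbb E[(Z-Z_i)^2]\le\mathbb EZ$. Chebyshev's inequality gives the second claim. □

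Let $G_r$ be the set of agents in positions $(K^r,K^{r+1}]$, and let $\mu_r=\mathbb E[OPT_1(G_r,c)]$.

**LEMMA 5.4.** *Given its choice of $r$, ALG1 has expected value at least $(\mu_r-3K^2)/6144$.*

PROOF. We may assume $\mu_r>3K^2$, so in particular $m<n$. By Lemma 4.2, no test errs with probability at least $1-h^4e^{-2h}\ge1/2$. Fix such an outcome. Then $\hat F\le F$ everywhere, and

$$\hat F(p)\ge\tfrac1{16}\max\{F(p)-K/m,\ 0\}\qquad(p\in P). \tag{10}$$

Indeed, if $F(p)\ge K/m$, then some $q\in Q$ lies in $(F(p)/2,F(p)]$, and its test passed.

Let $\hat\mu=\mathbb E[OPT_3(N,\hat c)]$. We first show that

$$\hat\mu\ge(\mu_r-2K^2)/16. \tag{11}$$

Write the true costs on $G_r$ as $c_i=\inf\{x:F(x)\ge u_i\}$, with $u_i$ independent and uniform on $(0,1)$. Modify them in three steps:

1. Make the cost infinite if $u_i\le K/m$ or $c_i>1/K$.
2. Round each remaining cost up to an element of $P$.
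3. Independently make each cost infinite with probability $15/16$.

The modified costs are i.i.d. on $P\cup\{\infty\}$, and their distribution function on $P$ is the right side of (10). They are therefore stochastically at least the simulated costs. It suffices to prove (11) with their expected optimum on $G_r$ in place of $\hat\mu$.

Follow an optimal set for $OPT_1(G_r,c)$ through the three steps. The first removes, in expectation, at most $|G_r|K/m+K\le2K^2$ agents, and each removal loses value at most 1. After the second, the surviving set costs at most $2+n2^{-h^2}\le3$. By submodularity, the third retains at least $1/16$ of its value in expectation. This proves (11).

Since $\mu_r>3K^2$, we have $\hat\mu\ge96$. Since $\hat F\le F$, the true optimum $Z=OPT_3(N,c)$ has mean at least $\hat\mu$. By Lemma 5.3, with probability at least $1/2$ we have both $Z\ge\hat\mu/2$ and $OPT_3(N,\hat c)\in[\hat\mu/2,3\hat\mu/2]$. On this event $t=Y/12$ lies in $[\hat\mu/48,\hat\mu/8]$, and Lemma 5.2 gives

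$$f(S)\ge\min\{t/2-1,\ Z-3t\}\ge\hat\mu/96-1.$$

Agents bought during the tests cannot reduce the value. The expected value is thus at least

$$\frac14\Big(\frac{\mu_r-2K^2}{1536}-1\Big)\ge\frac{\mu_r-3K^2}{6144}.\qquad□$$

PROOF OF THEOREM 5.1. There are three cases.

1. Suppose $\mu\ge K^3$. The first $K$ agents are worth at most $K$, so subadditivity gives $\sum_r\mu_r\ge\mu-K$. By Lemma 5.4, ALG1 has expected value at least $(\mu-3hK^2)/(6144h)\ge\mu/(12288h)$.
2. Suppose $16\le\mu<K^3$. With probability $1/(3h+1)$, ALG2 chooses a threshold in $(\mu/8,\mu/4]$. By Lemma 5.3, $OPT\ge\mu/2$ with probability at least $3/4$. When both happen, Lemma 5.2 gives value at least $\mu/16$.
3. Suppose $\mu<16$. Then ALG3 obtains value $1>\mu/16$.

In every case the mechanism has expected value $\Omega(\mu/h)$. □

The last two cases also show that a buyer who knows $\mu$ can be constant-competitive. The lower bounds of Section 3 therefore measure only the cost of not knowing the distribution.

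## 6. DISCUSSION AND OPEN QUESTIONS

With a fixed arrival order and unknown i.i.d. costs bounded by the budget, the constant ratio of Badanidiyuru et al. becomes $\Theta(\sqrt{\log n})$ for general nondecreasing submodular utilities. Their conclusion that posted prices are asymptotically as good as bidding still holds, both in the worst case over this class and separately for each discounted market.

Our mechanisms use the bound $c_i\le B$ only to guarantee the purchase of one most valuable agent. Without that bound, the same proofs give the same guarantees up to an additive loss of $O(\max_if(\{i\}))$.

We leave open whether posted prices match online algorithms within an absolute constant for *each* submodular utility and arrival order. We do not know this even for additive values that both rise and fall over time.
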